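\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A Sharp Factor-Two Limit on Value-Preserving State Aggregation in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A homomorphic mapping replaces the Markov chain induced by each policy of a Markov Decision Process (MDP) with a smaller model of equal performance. Zhao et al.\ construct such mappings with as many abstract states as the rank of the transition kernel, and note that their condition may be too restrictive. We determine how far the size can be reduced, for every MDP and up to a sharp factor of two. Let $\rho$ be the affine dimension of the set of action-gap vectors of all stationary policies. Among all abstract models whose Bellman equation is affine in the policy, including models with nonlinear decoders, the smallest one that preserves performance has between $\lfloor\rho/2\rfloor+1$ and $\rho+1$ states. Both bounds are attained for every $\rho$. The lower bound persists under sufficiently small errors. It also holds when the model only has to identify the $\epsilon$-optimal policies for one small $\epsilon>0$, although one state suffices to identify the optimal policies. In gridworlds such as the four-room task, at most one state can be saved. The main step is a lower bound on the number of curved directions in the level sets of the performance function.
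\end{abstract}

\section{Introduction}

Evaluating a policy in a Markov Decision Process (MDP) means solving one equation per state. State aggregation tries to solve fewer equations and still compare policies correctly. This paper asks for the smallest number of equations with which this can be done for a given MDP, reward and initial distribution. We call this number the \textbf{minimal abstract size}.

One line of work reduces the model by preserving its structure. Bisimulations and MDP homomorphisms merge states with matching rewards and transitions \cite{givan,ravindran}. Zhao et al.\ \cite{zhao} instead let an abstract state be a distribution over ground states, and ask the ground and abstract chains to be intertwined under every policy. They call this a homomorphic mapping. They show that it preserves values, and that it exists when the encoding distributions span all transition vectors.

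A second line of work keeps only what a given task needs. It includes abstractions based on optimal values \cite{li}, value-directed compression \cite{poupart}, value-equivalent models \cite{grimm}, and low-rank representations of advantages \cite{tang}. Such methods can give much smaller models.

A construction, however, does not exclude a smaller model of a different kind. Realization theory does so when the parameters of a system do not commute: the minimal size is then a matrix rank \cite{schutz,beck}. The action probabilities of a stationary policy commute, and in general commutativity can save exponentially many states \cite{nisan}. Two tools remain. One is the degree of the performance function, which is a rational function of the policy \cite{muller}; it can be two in an MDP that needs arbitrarily many abstract states. The other is the Hessian method of Mignon and Ressayre \cite{mr,lmr}, together with related arguments about affine subspaces \cite{abv,sheshadri}. It requires a Hessian rank estimate for the function at hand, and we know of no such estimate for general MDPs.

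We prove one. It is expressed through the \emph{gap dimension} $\rho$, the number of degrees of freedom of the action gaps as the policy varies. It implies that, for every MDP with nonconstant performance,
\begin{equation}\label{eq:main}
\lfloor\rho/2\rfloor+1\ \le\ \text{minimal abstract size}\ \le\ \rho+1 .
\end{equation}
The upper bound is elementary and never exceeds the size of a homomorphic mapping. The lower bound is the main result. It covers signed weights, nonlinear decoders, and models that only preserve the ranking of policies. Neither bound can be improved. In particular, there are MDPs for which an ordinary Markov chain reproduces the encoded values of all policies with about half the states of any homomorphic mapping.

Section~\ref{sec:prelim} defines the gap dimension and the class of abstractions. Section~\ref{sec:geom} proves the upper bound and the geometric theorem. Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:ex} gives extremal examples and treats gridworlds, and Section~\ref{sec:concl} discusses limitations. We write $[n]=\{1,\dots,n\}$, and $K_{RB}$ for the submatrix of $K$ with rows $R$ and columns $B$. The space $\C^B$ consists of the vectors supported on $B$. Transposes are never conjugated.

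\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Markov Decision Process and Action Gaps}

Let $(\cS,\cA,P,\gamma,r)$ be a finite MDP with $\gamma\in(0,1)$ and initial distribution $\xi$. States that no policy can reach from $\xi$ are deleted. Let $\Pi$ be the polytope of stationary randomized policies. A policy $\pi$ has transition matrix $P^\pi$ and reward vector $R^\pi$. Its value function, occupancy measure and performance are
\[
V^\pi=(I-\gamma P^\pi)^{-1}R^\pi,\qquad
(d^\pi)^\top=\xi^\top(I-\gamma P^\pi)^{-1},\qquad
J(\pi)=\xi^\top V^\pi .
\]
Put $Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V^\pi(s')$. We assume throughout that $J$ is not constant, and denote its range by $[J_{\min},J_{\max}]$.

Fix a reference action $a_0$. For each index $i=(s,a)$ with $a\ne a_0$, set
\[
x_i=\pi(a|s),\qquad b_i=Q^\pi(s,a)-Q^\pi(s,a_0),\qquad c_i=d^\pi(s).
\]
We identify $\pi$ with $x$. Then $V$, $J$, $b$ and $c$ are rational functions of $x$, which we also evaluate at complex points.

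\begin{definition}[Gap Dimension]
The gap dimension $\rho$ is the dimension of the affine hull of $\{b(\pi):\pi\in\Pi\}$.
\end{definition}

Changing $a_0$ transforms $b$ by an invertible linear map, so it does not change $\rho$.

\subsection{Homomorphic Mappings and Bellman Abstractions}

An \emph{encoding matrix} $P_\nu$ has one row for each abstract state $u\in U$, and each row is a distribution on $\cS$. Following \cite{zhao}, it defines a \emph{homomorphic mapping} if for every $\pi$ there is a matrix $P_U^\pi$ with
\begin{equation}\label{eq:hom}
P_U^\pi P_\nu=P_\nu P^\pi .
\end{equation}
With the abstract reward $P_\nu R^\pi$, the abstract value is $V_U^\pi=P_\nu V^\pi$. As in \cite{zhao}, we require $\xi^\top$ to lie in the row space of $P_\nu$, so that $V_U^\pi$ determines $J(\pi)$. After dependent rows are deleted, $P_U^\pi=P_\nu P^\pi P_\nu^\dagger$, where $\dagger$ denotes the pseudoinverse. This matrix may have negative entries, and it is affine in $\pi$. The affine dependence is the feature that we keep.

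\begin{definition}[Bellman Abstraction]\label{def:abs}
An abstraction of size $k$ consists of maps $F:\Pi\times\R^k\to\R^k$ and $\psi:\R^k\to\R$ such that
\begin{enumerate}
\item for each $v$, the map $\pi\mapsto F(\pi,v)$ is affine;
\item for each $\pi$, the equation $v=F(\pi,v)$ has a unique solution $V_U^\pi$;
\item the abstract performance $J_U(\pi)=\psi(V_U^\pi)$ is continuous on $\Pi$.
\end{enumerate}
It is \emph{linear} if $F(\pi,v)=R_U^\pi+\gamma P_U^\pi v$ and $\psi$ is linear. It is \emph{exact} if $J_U=J$. The minimal abstract size is the least size of an exact abstraction.
\end{definition}

This class contains homomorphic mappings, and hard or soft aggregation with fixed weights. Subject to conditions 2 and 3, it contains the least-squares model $P_\nu P^\pi P_\nu^\dagger$ of \cite{zhao} for any fixed encoder, and the models $F(\pi,v)=P_\nu(R^\pi+\gamma P^\pi D(v))$ with an arbitrary decoder $D$. The abstraction may be tailored to the MDP at any computational cost. Some restriction such as condition 1 is needed, since otherwise $F(\pi,v)=J(\pi)$ is exact and has size one.

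We use abstractions through the following observation.

\begin{lemma}\label{lem:flat}
For an abstraction of size $k$, every policy $\pi_0$ lies in an affine subspace $L$ of codimension at most $k$ such that $J_U$ is constant on $L\cap\Pi$.
\end{lemma}

\begin{proof}
Put $v=V_U^{\pi_0}$. The condition $F(\pi,v)=v$ consists of $k$ affine equations in $\pi$. By uniqueness, every policy that satisfies them has $V_U^\pi=v$.
\end{proof}

\section{Gap Dimension and the Geometry of Performance}\label{sec:geom}

We first describe how gaps and occupancies respond to a change of policy, which gives an exact abstraction of size $\rho+1$. We then bound the dimension of the affine subspaces on which $J$ is constant.

\subsection{Perturbation Structure and an Exact Abstraction}

For $i=(s,a)$, let row $i$ of $\Delta$ be $\gamma(P(\cdot|s,a)-P(\cdot|s,a_0))$, and let column $i$ of $E$ be the indicator of $s$. Define
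\[
A(x)=I-\gamma P^x,\qquad p_0(x)=\det A(x),\qquad K(x)=\Delta A(x)^{-1}E .
\]
The next identities are forms of the performance difference lemma \cite{kakade}.

\begin{lemma}\label{lem:pert}
Let $Y=\diag(y)$, and suppose that $p_0(x)$ and $p_0(x+y)$ are nonzero. Then $p_0(x+y)=p_0(x)\det(I-K(x)Y)$, and
\begin{align}
V(x+y)&=V(x)+A(x)^{-1}EY\,b(x+y),\label{eq:V}\\
b(x+y)&=b(x)+K(x)Y\,b(x+y),\label{eq:b}\\
J(x+y)&=J(x)+c(x)^\top Y\,b(x+y),\label{eq:J}\\
c(x+y)&=c(x)+K(x)^\top Y\,c(x+y).\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
We have $A(x+y)=A(x)-EY\Delta$, which gives the determinant formula. Let $\bar r_i=r(s,a)-r(s,a_0)$. Then $b=\bar r+\Delta V$ and $R^{x+y}=R^x+EY\bar r$. Hence $A(x)V(x+y)=R^x+EYb(x+y)$, which is \eqref{eq:V}. Multiplying by $\Delta$ and by $\xi^\top$ gives \eqref{eq:b} and \eqref{eq:J}. Finally, $d(x+y)^\top A(x)=\xi^\top+c(x+y)^\top Y\Delta$. Multiplying on the right by $A(x)^{-1}E$ gives \eqref{eq:c}.
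\end{proof}

Write $g=\nabla J$. Differentiating at $y=0$, we obtain
\begin{equation}\label{eq:jac}
g_i=c_ib_i,\qquad \frac{\partial b}{\partial x}=K\diag(b),\qquad
\frac{\partial c}{\partial x}=K^\top\diag(c).
\end{equation}

Call an index $i$ \emph{active} if $b_i\not\equiv0$. By \eqref{eq:V}, the functions $V$, $J$ and $b$ do not depend on inactive coordinates. For an active index, $g_i\not\equiv0$, because $c_i>0$ at every fully mixed policy. We therefore set the inactive coordinates to zero and restrict all notation to the $n\ge1$ active indices. Now $\Pi$ is a full-dimensional polytope in $\R^n$, and the ranges of $J$ and $b$ are unchanged. Any abstraction restricts to this polytope. Conversely, an abstraction on it extends to all policies by ignoring the inactive coordinates.

Call $x\in\C^n$ \emph{regular} if $p_0(x)$, all $b_i(x)$ and all $c_i(x)$ are nonzero. The other points form the zero set of a nonzero polynomial. At a regular point, \eqref{eq:b} and \eqref{eq:jac} show that the range of $K(x)$ is the direction space of the affine hull of $b$. Thus
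\begin{equation}\label{eq:rank}
\rho=\rank K(x)\qquad\text{at every regular }x .
\end{equation}
In particular, $\rho$ can be computed by linear algebra at one random policy.

\begin{theorem}[Exact Abstraction]\label{thm:upper}
There is an exact linear abstraction of size $\rho+1$. If $\xi$ has full support, it can be chosen so that $V_U^\pi=P_\nu V^\pi$ for an encoding matrix $P_\nu$. Moreover, $\rho+1$ is at most the rank of the transition kernel, and at most the size $|U|$ of any homomorphic mapping.
\end{theorem}

\begin{proof}
Fix a regular $x^0\in\Pi$. Let $R$ index a row basis of $K=K(x^0)$, and write $K=\Lambda K_{R[n]}$. Let $\Psi$ have the rows $\xi^\top$ and $\Delta_i$, $i\in R$. Put $\Lambda'=[\,0\ \ \Lambda\,]$ and $v^0=\Psi V(x^0)$. By \eqref{eq:b}, $b(x)=b(x^0)+\Lambda'(\Psi V(x)-v^0)$. So, by \eqref{eq:V}, the vector $v=\Psi V(x)$ solves
\[
v=v^0+\Psi A(x^0)^{-1}E\,\diag(x-x^0)\big(b(x^0)+\Lambda'(v-v^0)\big).
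\]
Since $\Lambda'\Psi A(x^0)^{-1}E=K$, this system has determinant $p_0(x)/p_0(x^0)$, which is nonzero on $\Pi$. The first coordinate of $v$ is $J(x)$. If $\xi$ has full support, replace each row $\Delta_i$ of $\Psi$ by $\xi^\top+\eta\Delta_i$ with a small $\eta>0$. This is an invertible change of abstract coordinates, and the new rows are distributions.

The rows of $\Delta$ lie in the span of the transition vectors and sum to zero. Hence $\rho\le\rank\Delta\le\rank P-1$. Under \eqref{eq:hom}, the row space of $P_\nu$ is invariant under every $P^\pi$, so it contains every $(d^\pi)^\top$. By \eqref{eq:jac}, the affine hull of these vectors has dimension at least $\rho$. They all have total mass $1/(1-\gamma)$, so their span has dimension at least $\rho+1$.
\end{proof}

Theorem~\ref{thm:upper} is the usual low-rank reduction of a feedback system. It makes no use of the fact that the coordinates $x_i$ commute. The next subsection limits what that fact can add.

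\subsection{Affine Subspaces of Constant Performance}

Let $\sigma$ be the largest order of a principal minor of $K(x)$ that is not identically zero, with $\sigma=0$ if there is none. Put
\[
\kappa=\max\{\lfloor\rho/2\rfloor+1,\ \sigma\}.
\]

\begin{theorem}[Level Set Theorem]\label{thm:geom}
There is a nonzero real polynomial $h$ with the following property. If $h(x)\ne0$, and $J$ is constant near $x$ on an affine subspace $L\ni x$, then $L$ has codimension at least $\kappa$.
\end{theorem}

By \eqref{eq:jac}, the Hessian of $J$ is $H=M+M^\top$, where $M=\diag(c)K\diag(b)$ has rank $\rho$. Symmetrization can lower the rank of a matrix all the way to zero, and the MDP is arbitrary, so the difficulty is to exclude cancellation. We will show that too much cancellation would fill the level sets with lines, and that these lines cannot be continued to the complex points where a gap has a zero or a pole.

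The restriction of $H$ to the tangent space of a level set has kernel
\[
N(x)=\{z\in\C^n:\ g(x)^\top z=0,\ H(x)z\in\C g(x)\}.
\]
The first lemma is the classical linearity of the fibers of the Gauss map \cite{gh}. We include a proof.

\begin{lemma}\label{lem:gauss}
Suppose that $\dim N$ is constant near a regular point $x$, and let $z\in N(x)$. Then $J$ and $g/g_1$ are constant on the line $x+\C z$.
\end{lemma}

\begin{proof}
Put $\eta=g/g_1$. The differential of $(J,\eta)$ has kernel $N$, so it has constant rank, say $q$. In suitable local coordinates, $(J,\eta)$ depends only on the first $q$ coordinates and is an immersion in them. The function $\zeta=x^\top\eta$ satisfies $d\zeta=x^\top d\eta+dJ/g_1$, so it too depends only on these coordinates.

Fix their values. Every point $x'$ of the resulting fiber satisfies
\[
x'^\top\eta=\zeta,\qquad x'^\top\partial_v\eta=\partial_v\zeta
\quad\text{for all }v\in\C^q\text{ with }\partial_vJ=0 .
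\]
These vectors $\partial_v\eta$ span a space of dimension $q-1$ and have first entry $0$, while $\eta_1=1$. The fiber, which has dimension $n-q$, thus lies in an affine subspace of dimension $n-q$ and is open in it. Its tangent space is $N(x)$. The claim follows near $x$, and on the whole line by rationality.
\end{proof}

The second lemma is the core of the argument. It restricts a logarithmic volume form to a moving line, a device borrowed from birational geometry \cite{iitaka}.

\begin{lemma}[Degeneration Lemma]\label{lem:deg}
Let $x^0$ be regular. Let $B,R\subseteq G\subseteq[n]$ satisfy $|B|=|R|\ge1$, with $K(x^0)_{RB}$ nonsingular. Let $z(w)\in\C^B\setminus\{0\}$ be holomorphic for $w\in\C^B$ near $0$, and suppose that $J$ is constant on each line $x^0+w+\C z(w)$.

Then there are a ball $W$ in a hyperplane of $\C^B$, as close to $0$ as we wish, a holomorphic function $t_*$ on $W$, and integers $e_i$, such that the map $y(s,w)=w+(t_*(w)+s)z(w)$ satisfies
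\[
b_i(x^0+y(s,w))=s^{e_i}u_i(s,w)\qquad(i\in[n])
\]
for small $s\ne0$. The $u_i$ are holomorphic and nowhere zero, also at $s=0$. With $e=\max_{i\in G}e_i$ and $T=\{i\in G:e_i=e\}$, the following hold.
\begin{enumerate}
\item[(a)] $e\ge0$. On $x^0+\C^B$, each coordinate $y_j$ with $j\in B\cap T$ is a ratio of two affine functions of $b_{R\cap T}$. If $e>0$, these have no constant term. If $e=0$, then $J$ is an affine function of $b_{R\cap T}$.
\item[(b)] No nonzero polynomial in $(y_j)_{j\in B\cap T}$ vanishes at all the points $y(0,w)$, $w\in W$.
\item[(c)] $B\not\subseteq T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: finding a pole.} Restrict $w$ to a linear hyperplane not containing $z(0)$. Then $(t,w)\mapsto w+tz(w)$ is a local coordinate system on $\C^B$ at $0$. Let $p_i=p_0b_i$ and $\Theta=\prod_{i=0}^np_i$. These are polynomials, and $\Theta(x^0)\ne0$.

Regard $\Theta(x^0+w+tz(w))$ as a polynomial in $t$. Near $0$, choose $w$ to maximize first its degree and then its number of distinct roots. On a small ball $W$ around this $w$, the distinct roots $t_l(w)$ are holomorphic and have constant multiplicity in each factor. Hence
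\[
\beta_i(t,w):=b_i(x^0+w+tz(w))=\alpha_i(w)\prod_l(t-t_l(w))^{e_{il}},
\]
where the $e_{il}$ are integers and $\alpha_i$ is holomorphic and nowhere zero. Consider
\[
D(t,w)=\det\big[\,\partial_t\log\beta_i,\ \partial_w\log\beta_i\,\big]_{i\in R}.
\]
By \eqref{eq:jac}, $D(0,0)\ne0$, so we may assume $D(0,w)\ne0$ on $W$. Fix $w_0\in W$. As $t\to\infty$, the first column is $O(1/t)$ and the others are bounded. Thus $D(\cdot,w_0)$ is a nonzero rational function that vanishes at infinity. It must have a pole, which lies at some $t_l(w_0)$.

Take $t_*=t_l$, $e_i=e_{il}$ and $s=t-t_*(w)$, and shrink $W$ around $w_0$. The change from $(t,w)$ to $(s,w)$ has Jacobian one, so
\[
sD=\det\big[\,e_i+s\,\partial_s\log u_i,\ \partial_w\log u_i\,\big]_{i\in R}.
\]
The right side is holomorphic. Because of the pole, it is nonzero at $(0,w_0)$. Its value there is the logarithmic Jacobian at $(1,w_0)$ of the map
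\[
\mu(s,w)=\big(s^{e_i}u_i(0,w)\big)_{i\in R},\qquad s\ne0,\ w\in W.
\]
Therefore the image of $\mu$ contains a nonempty open subset of $\C^R$.

\emph{Step 2: leading terms do not cancel.} Set $b_0=u_0=1$ and $e_0=0$. We claim that, for constants $\lambda_i$ and an integer $f$,
\begin{equation}\label{eq:nocancel}
\sum_{i\in R\cup\{0\}}\lambda_is^{e_i}u_i(s,w)=O(s^f)\ \text{ for all }w
\quad\Longrightarrow\quad \lambda_i=0\ \text{ whenever }e_i<f .
\end{equation}
Otherwise, let $f'<f$ be the least $e_i$ with $\lambda_i\ne0$. Then $\sum_{e_i=f'}\lambda_iu_i(0,w)=0$ on $W$. Multiplying by $s^{f'}$ gives a nonzero affine function that vanishes on the image of $\mu$, contrary to Step 1.

\emph{Step 3: proof of (a).} For $y\in\C^B$ and $j\in B$, put $q_j=y_jb_j(x^0+y)$. By \eqref{eq:b},
\[
q_B=K(x^0)_{RB}^{-1}\big(b_R(x^0+y)-b_R(x^0)\big).
\]
By \eqref{eq:b} and \eqref{eq:J}, it follows that all $q_j$, all $b_i$ and $J$ are affine functions of $b_R$ on $x^0+\C^B$.

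The function $J$ is constant along each line, so by \eqref{eq:nocancel} it involves only those $b_i$ with $e_i\ge0$. It is not constant on $x^0+\C^B$, since $x^0$ is regular. Hence $e\ge0$, and if $e=0$ then $J$ involves only $b_{R\cap T}$ and a constant.

Let $j\in B\cap T$. Since $y(s,w)$ is bounded as $s\to0$, both $b_j$ and $q_j$ are $O(s^e)$. By \eqref{eq:nocancel}, they are linear combinations of those $b_i$, $i\in R\cup\{0\}$, with $e_i=e$. Their ratio is $y_j$. This proves (a). Write this ratio as $y_j=\chi_j(b_R)$.

\emph{Step 4: proof of (b) and (c).} Divide the numerator and denominator of $\chi_j(b_R)$ by $s^e$ and let $s\to0$. The denominator tends to $u_j(0,w)\ne0$. Every term has the same exponent $e$, so
\[
y_j(0,w)=\chi_j(\mu(s,w))\qquad\text{for all }s\ne0 .
\]
Suppose that a polynomial $\Phi$ in $(y_j)_{j\in B\cap T}$ vanishes at all $y(0,w)$. Then the rational function $\Phi\circ\chi$ vanishes on the image of $\mu$, hence identically. So $\Phi(y)=\Phi(\chi(b_R(x^0+y)))=0$ for all small $y\in\C^B$, and $\Phi=0$. This proves (b).

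Finally, $y\mapsto\Theta(x^0+y)$ is a nonzero polynomial on $\C^B$ that vanishes at all $y(0,w)$. By (b), $B\cap T\ne B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
We use the following standard fact twice. Let $\Omega\subseteq\C^n$ be nonempty and Zariski open, and let $Z\subseteq\Omega\times\mathbb P(\C^B)$ be Zariski closed. The projection of $Z$ to $\Omega$ is closed. So either it lies in a hypersurface, or it is all of $\Omega$. In the latter case, generic smoothness gives a holomorphic section of $Z$ near some point of $\Omega$. Below, \emph{generic} means outside a hypersurface.

\emph{The bound $\lfloor\rho/2\rfloor+1$.} We first show that
\begin{equation}\label{eq:N}
\dim N(x)\le n-\rho\qquad\text{for generic }x .
\end{equation}
This is trivial if $\rho=0$. Otherwise, by \eqref{eq:rank}, choose $R$ and $B$ of size $\rho$ with $\det K_{RB}\not\equiv0$. Let $\Omega$ be the set of regular points where this minor is nonzero and $\dim N$ takes its generic value. It suffices to show that $N(x)\cap\C^B=0$ for generic $x$.

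Suppose not. The fact above gives $x^0\in\Omega$ and a holomorphic nonzero vector $z(w)\in N(x^0+w)\cap\C^B$. By Lemma~\ref{lem:gauss}, both $J$ and $g/g_1$ are constant on the corresponding lines. Apply Lemma~\ref{lem:deg} with $G=[n]$, taking $W$ so close to $0$ that all the points $x^0+w$ are regular.

Let $y'$ agree with $y(0,w)$ on $B\cap T$ and be zero elsewhere. Nonregular points are the zeros of a polynomial that is nonzero at $x^0$. By part (b), we can therefore fix $w$ so that $x^0+y'$ is regular.

Along this line, $g(x^0+y(s,w))=\phi(s)\,g(x^0+w)$ for a nonzero rational function $\phi$. Put
\[
\theta(s)=s^e/\phi(s),\qquad \hat c(s)=\theta(s)\,c(x^0+y(s,w)).
\]
Since $g_i=c_ib_i$, we have
\[
\hat c_i(s)=s^{\,e-e_i}\,\frac{g_i(x^0+w)}{u_i(s,w)} .
\]
Thus $\hat c(s)$ has a limit $\hat c(0)$ whose support is exactly $T$. By \eqref{eq:c},
\[
\big(I-K(x^0)^\top\diag y(s,w)\big)\hat c(s)=\theta(s)\,c(x^0).
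\]
The left side converges as $s\to0$, so $\theta(s)$ has a finite limit $\theta_0$. As $\hat c(0)$ is supported on $T$, the limit equation is
\[
\big(I-K(x^0)^\top\diag y'\big)\hat c(0)=\theta_0\,c(x^0).
\]
This matrix is invertible because $p_0(x^0+y')\ne0$. Using \eqref{eq:c} again, we get $\hat c(0)=\theta_0\,c(x^0+y')$. The left side is nonzero, and every entry of $c(x^0+y')$ is nonzero. Hence $T=[n]$, which contradicts part (c). This proves \eqref{eq:N}.

Now let $J$ be constant on $L$ near a generic $x$, and let $L_0$ be the complexified direction space of $L$. Then $L_0$ lies in the hyperplane $g^\top z=0$, and the bilinear form $H$ vanishes on $L_0\times L_0$. On the quotient of this hyperplane by $N$ the form is nondegenerate, so the image of $L_0$ has at most half the dimension of the quotient. Therefore
\[
\dim L_0\le\dim N+\frac{n-1-\dim N}{2}\le n-\frac{\rho+1}{2}.
\]
The codimension is an integer, so it is at least $\lfloor\rho/2\rfloor+1$.

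\emph{The bound $\sigma$.} Assume $\sigma\ge1$, and choose $B$ of size $\sigma$ with $\det K_{BB}\not\equiv0$. An affine subspace of codimension less than $\sigma$ contains a nonzero direction in $\C^B$. It suffices to show that, for generic $x$, there is no such direction $z$ with $J$ constant on $x+\C z$. This condition on $(x,[z])$ is Zariski closed.

If the claim fails, we can apply Lemma~\ref{lem:deg} with $G=R=B$. Then $T$ is a nonempty proper subset of $B$. By part (a), the $|T|$ independent coordinates $y_T$ are rational functions of $b_T$. If $e>0$, they are functions of only $|T|-1$ ratios, which is impossible. So $e=0$, and $J$ is an affine function of $b_T$. At a generic point of $x^0+\C^B$, the differentials $dy_T$ lie in the span of $db_T$, and hence span the same space. Thus $\partial J/\partial y_j=0$ on $x^0+\C^B$ for $j\in B\setminus T$. This contradicts the regularity of $x^0$.

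Finally, take a nonzero polynomial that vanishes on all the exceptional hypersurfaces, and let $h$ be its product with its complex conjugate.
\end{proof}

Theorem~\ref{thm:geom} assumes genericity of the policy only. The transitions, rewards and initial distribution are arbitrary.

\section{Lower Bounds under Exact and Approximate Preservation}\label{sec:lower}

Lemma~\ref{lem:flat} and Theorem~\ref{thm:geom} already prove the lower bound in \eqref{eq:main}. We now show more: an abstraction of size less than $\kappa$ misranks policies across almost every performance threshold.

\begin{theorem}[Policy Ranking Lower Bound]\label{thm:lower}
For all but finitely many $\tau\in(J_{\min},J_{\max})$, there is a $\delta>0$, depending only on the MDP and $\tau$, with the following property. For every abstraction of size less than $\kappa$, there are policies $\pi$ and $\pi'$ such that
\[
J(\pi)\ge\tau+\delta,\qquad J(\pi')\le\tau-\delta,\qquad J_U(\pi)\le J_U(\pi').
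\]
\end{theorem}

\begin{proof}
Let $h$ be as in Theorem~\ref{thm:geom}, and write $J=f_1/f_0$ in lowest terms. The level set $\{J=\tau\}$ separates the interior of $\Pi$, so it has dimension $n-1$ there. If $h$ vanishes on it, then $h$ and $f_1-\tau f_0$ have a common factor. The polynomials $f_1-\tau f_0$ are pairwise coprime, so this happens for only finitely many $\tau$. For any other $\tau$, fix an interior point $x^0$ with $J(x^0)=\tau$ and $h(x^0)\ne0$. We may assume that $h$ vanishes at all nonregular points, so $g(x^0)\ne0$.

Suppose that the conclusion fails for every $\delta>0$. For each small $\delta$, some abstraction of size less than $\kappa$ then ranks every policy with $J\ge\tau+\delta$ strictly above every policy with $J\le\tau-\delta$. Both sets are compact. Hence some number $\tau_\delta$ lies strictly between the values of $J_U$ on the two sets, and
\begin{equation}\label{eq:band}
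J_U(x)=\tau_\delta\quad\Longrightarrow\quad |J(x)-\tau|<\delta .
\end{equation}

On the line through $x^0$ in direction $g(x^0)$, the function $J$ takes the values $\tau\pm\delta$ at distance $O(\delta)$ from $x^0$. By continuity, there is a point $x_\delta$ between these two points with $J_U(x_\delta)=\tau_\delta$. By Lemma~\ref{lem:flat} and \eqref{eq:band}, there is an affine subspace $L_\delta\ni x_\delta$ of codimension $\kappa-1$ with $|J-\tau|<\delta$ on $L_\delta\cap\Pi$.

Let $\delta\to0$ along a sequence for which the direction spaces converge. Since $x_\delta\to x^0$, the limit is an affine subspace through $x^0$ of codimension $\kappa-1$, on which $J=\tau$ near $x^0$. This contradicts Theorem~\ref{thm:geom}.
\end{proof}

\begin{corollary}\label{cor}
The following statements hold.
\begin{enumerate}
\item There is a $\delta>0$ such that every abstraction of size less than $\kappa$ has $\max_\pi|J_U(\pi)-J(\pi)|\ge\delta$.
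\item For every sufficiently small $\epsilon>0$, an abstraction for which the set $\{J\ge J_{\max}-\epsilon\}$ has the form $\{J_U\ge\tau'\}$ has size at least $\kappa$.
\item There is a linear abstraction of size one whose maximizers are exactly the policies that are optimal at every state. If $\xi$ has full support, these are the maximizers of $J$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first two statements follow from Theorem~\ref{thm:lower}, with $\tau=J_{\max}-\epsilon$ in the second. For the third, take $F(\pi,v)=\sum_{s,a}\pi(a|s)(Q^*(s,a)-V^*(s))$ and $\psi(v)=v$, where $Q^*$ and $V^*$ are the optimal value functions.
\end{proof}

Agreement of the optimal policies is called optimal policy equivalence in \cite{zhao}. Corollary~\ref{cor} shows that, for a fixed reward, it places no constraint on the size. The constraint appears as soon as near-optimal policies must also be recognized. Table~\ref{tab} collects the bounds.

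\begin{table}[ht]
\caption{Least abstract size for a given MDP}\label{tab}
\begin{center}
\begin{tabular}{l|c|c}
Requirement & At least & At most\\ \hline
Same optimal policies & & $1$\\
Same $\epsilon$-optimal policies, small $\epsilon>0$ & $\kappa$ & $\rho+1$\\
Same performance for every policy & $\kappa$ & $\rho+1$\\
Homomorphic mapping & $\rho+1$ & $|\cS|$
\end{tabular}
\end{center}
\end{table}

\section{Extremal Examples}\label{sec:ex}

We first show that both sides of \eqref{eq:main} are attained. We then give an example where the unavoidable error is a constant, and finally treat the gridworld benchmark.

\subsection{Building Blocks}

The first examples have actions $0$ and $1$, and an absorbing state $\bot$ with reward zero. They use two kinds of states, each with a designated successor $s'$. Rewards are zero unless specified.

\textbf{Gate}: action $1$ leads to $s'$, and action $0$ leads to $\bot$. If action $1$ has probability $y$, then $V(s)=\gamma yV(s')$. The gap is $\gamma V(s')$.

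\textbf{Loop}: both actions lead to $s'$ with probability $1/2$. Otherwise, action $1$ stays at $s$ and action $0$ leads to $\bot$. If action $1$ has probability $z$ and the state reward is $r(s)$, then
\[
V(s)=\frac{r(s)+\gamma V(s')/2}{1-\gamma z/2}.
\]
The gap is $\gamma V(s)/2$.

\subsection{Sharpness of the Bounds}

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $\rho\ge0$, there are two-action MDPs of gap dimension $\rho$ whose minimal abstract sizes are $\rho+1$ and $\lfloor\rho/2\rfloor+1$. For $\rho\ge1$, the smaller size is attained by a Markov chain with nonnegative transition probabilities, not counting its zero-value state $\bot$.
\end{theorem}

\begin{proof}
\emph{Size $\rho+1$.} Take a path of $m=\rho+1$ gates that ends in an absorbing state with reward $1$, and start at the first gate. Then $J$ is a positive multiple of $y_1\cdots y_m$. The gaps are multiples of $y_2\cdots y_m,\ \dots,\ y_m,\ 1$, so the gap dimension is $m-1$. The product is not constant on any segment through an interior point. By Lemma~\ref{lem:flat}, an exact abstraction has size at least $m$. This also settles $\rho=0$.

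\emph{Size $m$ for $\rho=2m-1$.} Take a path $s_1,\dots,s_{2m},\bot$ made of $m$ gates followed by $m$ loops. Start at $s_1$, and put reward $1$ at $s_{2m}$. The gaps are nonzero multiples of $V(s_2),\dots,V(s_{2m})$. Each of these values depends on a variable on which the later ones do not, so $\rho=2m-1$. The performance is
\[
J=\frac{\gamma^{2m-1}}{2^{m-1}}\prod_{j=1}^m\frac{y_j}{1-\gamma z_j/2}.
\]
Define a chain on $u_1,\dots,u_m,\bot$ that starts at $u_1$. State $u_j$ stays in place with probability $z_j/2$. For $j<m$, it moves to $u_{j+1}$ with probability $\gamma y_j/2$. All remaining probability goes to $\bot$. The only reward is $\gamma y_m$, at $u_m$. Then
\[
V_U(u_m)=\frac{\gamma y_m}{1-\gamma z_m/2},\qquad
V_U(u_j)=\frac{\gamma^2y_j/2}{1-\gamma z_j/2}\,V_U(u_{j+1}),
\]
so $V_U(u_1)=J$.

\emph{Size $m+1$ for $\rho=2m$.} Take $m$ disjoint paths of the form gate, gate, loop, each ending in $\bot$. Let path $j$ have the variables $x_j,y_j,z_j$. Put reward $1$ at each loop, and let $\xi$ be uniform on the first gates. The gaps are nonzero multiples of the $2m$ affinely independent functions
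\[
\frac{1}{1-\gamma z_j/2}\qquad\text{and}\qquad v_j=\frac{\gamma y_j}{1-\gamma z_j/2},
\]
and $J=\frac\gamma m\sum_jx_jv_j$. Define a chain on $u_0,\dots,u_m,\bot$ that starts at $u_0$. State $u_0$ moves to $u_j$ with probability $x_j/m$. For $j\ge1$, state $u_j$ has reward $\gamma y_j$ and stays in place with probability $z_j/2$. All remaining probability goes to $\bot$. Then $V_U(u_j)=v_j$ and $V_U(u_0)=J$.

The last two constructions are minimal by Corollary~\ref{cor}.
\end{proof}

The saving comes from commutativity: each gate is regrouped with a loop, and the two share one state. Reordering the vertices of a directed cycle is also a basic way to produce different matrices with equal principal minors \cite{cggr}.

In the last construction, encode $u_0$ by $\xi$, encode $u_j$ by the second gate of path $j$, and encode $\bot$ by itself. Then $V_U^\pi=P_\nu V^\pi$ for every policy, which is the value relation of \cite[Theorem~1]{zhao}. This chain has $m+2$ states. By Theorem~\ref{thm:upper}, every homomorphic mapping has at least $2m+1$.

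The number $\delta$ in Corollary~\ref{cor} depends on the MDP, as it must, because a small perturbation can raise $\rho$. The next example shows that the error need not be small.

\begin{theorem}[Constant Error]\label{thm:const}
For every $m\ge1$, there is a two-action MDP with rewards in $[-1,1]$, gap dimension $m$ and transition rank $m+1$, for which every abstraction of size $k<m$ satisfies
\[
\max_\pi|J_U(\pi)-J(\pi)|\ge\frac\gamma2\Big(1-\frac km\Big).
\]
\end{theorem}

\begin{proof}
Start uniformly on $m$ gates. Each has its own successor, which pays $+1$ under action $1$ and $-1$ under action $0$, and then moves to $\bot$. The stated dimension and rank are immediate. Rescale the action probabilities to $(p,q)\in[-1,1]^{2m}$. Then
\[
J(p,q)=\frac\gamma{2m}\sum_j(1+p_j)q_j .
\]
Let $L$ be the subspace through $0$ given by Lemma~\ref{lem:flat}. For either sign, the space $\{p:(p,\pm p)\in L\}$ has dimension at least $m-k$. A vertex $p$ of its intersection with the cube has at least $m-k$ entries of modulus one. The average of $J$ at $(p,\pm p)$ and $(-p,\mp p)$ is $\pm\gamma\|p\|^2/(2m)$. So $J$ varies by at least $\gamma(1-k/m)$ on $L\cap\Pi$, where $J_U$ is constant.
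\end{proof}

\subsection{The Four-Room Gridworld}

Zhao et al.\ observed little benefit from aggregation in the four-room task and left its analysis open. We prove an obstruction that holds for every layout of walls.

Let $\cS$ be a finite set of cells of the square grid, with distinct start and goal cells. At a cell $s$ other than the goal, each of the four compass moves $a$ has a target $t(s,a)$. It is the adjacent cell in that direction, or $s$ itself if that cell is not in $\cS$. The agent goes to the target with probability $0.8$ and otherwise stays. At the goal, every action gives reward $1$ and returns the agent to the start. All other rewards are zero, and every cell is reachable.

\begin{theorem}[Gridworlds]\label{thm:grid}
Every such gridworld has $\kappa\ge|\cS|-1$.
\end{theorem}

\begin{proof}
We show that $\sigma\ge|\cS|-1$. In this proof, $\Delta$, $E$ and $K$ include the inactive indices.

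First, every nongoal cell $s$ has an active index. Otherwise $V$ would not depend on the action at $s$. Take a policy that follows a shortest path from $s$ to the goal, so that $V(s)>0$. If some move at $s$ is blocked, switching to it gives $V(s)=0$. If none is blocked, $s$ has a neighbor $s'$ off the path. Let the policy point from $s'$ to $s$. Switching the action at $s$ to point to $s'$ again gives $V(s)=0$.

Next, we choose two moves at each nongoal cell so that the pairs of targets form a spanning tree on $\cS$. In a maximal horizontal run of cells, the pairs $\{t(s,\mathrm{West}),t(s,\mathrm{East})\}$ form one cycle through the run. This cycle is a loop or a double edge if the run has length one or two. Removing any one pair leaves a spanning path. In the run containing the goal, omit the pair of the goal. Root a spanning tree of the adjacency graph of runs at this run. In every other run, pick a cell adjacent to the parent run, and replace its two moves by the move into the parent run and the move East. This gives the required tree.

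The transition vectors of two moves differ by $0.8$ times the difference of the indicators of their targets. The chosen differences are therefore linearly independent. Each lies in the span of the rows of $\Delta$ at its cell. By multilinearity, there is a set $B$, with one index at each nongoal cell, such that the rows $\Delta_B$ have rank $|\cS|-1$. Their kernel consists of the constant vectors.

If $K_{BB}q=0$ at some policy, then $A^{-1}Eq=\alpha\mathbf 1$ for a scalar $\alpha$, so $Eq=\alpha(1-\gamma)\mathbf 1$. The goal coordinate gives $\alpha=0$, and hence $q=0$. Thus $K_{BB}$ is nonsingular at every policy.

Finally, suppose that some $i\in B$ is inactive. By \eqref{eq:jac}, $K_{ij}\equiv0$ for every active $j$. The entry $K_{ij}$ depends on $j$ only through its cell, and every nongoal cell has an active index. So row $i$ of $K_{BB}$ vanishes, a contradiction. Hence all indices in $B$ are active, and $\sigma\ge|B|$.
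\end{proof}

With this reward, a layout of $6400$ cells, the size used in \cite{zhao}, needs at least $6399$ abstract states to rank its policies correctly. This holds even with a nonlinear decoder.

\section{Conclusion}\label{sec:concl}

The gap dimension determines the minimal abstract size of every MDP within a factor of two. The transition rank in the construction of \cite{zhao} can always be lowered to $\rho+1$. Some MDPs allow a further reduction to $\lfloor\rho/2\rfloor+1$, and none allows more. The same limit applies to models that only identify near-optimal policies, and gridworlds allow almost no reduction.

The results have several limitations. The lower bounds concern a single abstraction that serves all randomized stationary policies. They do not cover an encoder that is refitted to each policy, or a model that must be correct only on deterministic policies, and they are not bounds on running time. The general error threshold $\delta$ is not explicit. The abstraction of Theorem~\ref{thm:upper}, like the pseudoinverse construction of \cite{zhao}, may have negative weights. Finally, we do not know how to compute the minimal abstract size exactly when it is not fixed by the bounds $\kappa$ and $\rho+1$.

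\end{document}
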